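\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Tr}{\mathrm{Tr}}
\def\N{\mathcal{N}}
\def\M{\mathcal{M}}
\newenvironment{protocol}
 {\par\noindent\hrulefill\par\noindent}{\par\noindent\hrulefill\par}

\begin{document}

\centerline{\Large \bf The Amortized Value of Prior Entanglement}
\centerline{\Large \bf in Two-Way Quantum Communication}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Touchette proved that quantum information complexity equals amortized quantum
communication when entanglement is free, and asked what happens in Yao's model,
where the players share none. We answer this question for functions and for
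isometries. Throughout, the task is fixed, the number of instances tends to
infinity, and the number of rounds is unrestricted.

For every total or partial Boolean function whose value Bob must output, and
every per-instance error $\epsilon\in(0,1/2)$ on worst-case inputs, unlimited
entanglement saves fewer than four qubits per instance. With vanishing error and
independent inputs from any distribution, it saves at most one.

For $k$-valued functions, again with vanishing error and independent inputs,
entanglement saves at most a factor $2-2/k$, up to an additive $\log k$. We prove
that this factor is optimal for every $k$. For bipartite isometries in the same
regime, we give an exact single-letter formula for the cost without entanglement.
\end{abstract}

\section{Introduction}

Quantum communication complexity has two standard models. In Yao's model
\cite{Yao93} the players start from a product state. In the other model, which
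goes back to Cleve and Buhrman \cite{CB97}, they may share any entangled state.
Newman's theorem \cite{New91} says that shared randomness saves very little
classical communication, and it has long been asked how much shared entanglement
can save \cite{BW01}.

In several settings the saving is large. Hasegawa, Le Gall and Modanese
\cite{HLM25} give relations that need no communication with entanglement and
linear two-way communication without it. Anselm, Kundu, Lalonde and Nayak
\cite{AKLN26} give an exponential separation for a total Boolean function in the
one-way setting. Even for transmitting a string, superdense coding saves a factor
of two.

For the entanglement-assisted model, Touchette \cite{Tou14} defined quantum
information complexity and showed that it equals the communication per instance
needed for many instances of a task. His definition lets the players distribute
entanglement at no charge, and his proofs use this freedom throughout. He closes
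by asking for the appropriate definition in Yao's model, and whether the two
models are easier to compare at the level of information or of amortized
communication.

The closest earlier result is an argument of Buhrman and de Wolf \cite{BW01},
which uses the clean protocols of Cleve, van Dam, Nielsen and Tapp \cite{CDNT98}.
An exact protocol for a function can be run backward once its output is recorded,
and this returns the entanglement for use on the next instance. The amortized cost
without entanglement is therefore at most twice the \emph{exact, single-instance}
cost with entanglement. We use this idea as well. By itself it does not compare
the two amortized costs, it loses a factor of two, and it breaks down in the
presence of errors, which damage a shared state of uncontrolled size. We remove
all three limitations for Boolean functions, and we find the factor that must be
lost for larger output alphabets.

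\section{Overview of Results}

Our main result is that for Boolean functions the two models have the same
amortized complexity up to an \emph{additive} constant. Write $AQCC$ and $AQCC^Y$
for the two-way cost per instance with and without entanglement, with Bob
producing the output. For every total or partial Boolean $f$ and every worst-case
error $\epsilon\in(0,1/2)$ per instance, Theorem~\ref{th:bool} gives
\[
 AQCC(f,\epsilon)\le AQCC^Y(f,\epsilon)< AQCC(f,\epsilon)+4 .
\]
Even the factor of two from superdense coding is absent. It follows that any lower
bound for Boolean functions in Yao's model that adds up over instances, under this
error criterion, also holds against unlimited entanglement, up to four qubits.

Boolean outputs are special. For $k$-valued $f$, inputs drawn independently from
$\mu$, and vanishing error, Theorem~\ref{th:upper} gives
\[
 AQCC^Y(f,\mu)\le \Big(2-\frac2k\Big)AQCC(f,\mu)+\log k .
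\]
Theorem~\ref{th:lower} shows that the index function with $k$-valued entries
attains the factor $2-2/k$. Thus the largest asymptotic factor that entanglement
can save is $1$ for two output values, $4/3$ for three, and tends to $2$ as $k$
grows.

The upper bounds come from an information cost for Yao's model. It adds to
Touchette's cost one term, determined by the players' entropies at the beginning
and at the end of the protocol. This cost lower bounds communication in Yao's
model and is achievable there after amortization. For isometries it gives an exact
single-letter formula (Theorem~\ref{th:iso}).

For functions, we run an assisted protocol forward and backward so that it only
leaves a phase $e^{2\pi i sf(x,y)/k}$, for a superposition of values
$s\in\mathbb{Z}_k$. The branch $s=0$ needs no communication. Information cost
averages over branches, and this produces the factor $2(1-1/k)$. For the matching
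lower bound, we show that Bob's registers must hold nearly $(1-1/k)\log N$ bits of
information about an index in $[N]$, unless Alice's registers hold a great deal of
information about his table.

\paragraph{Organization.}
Section~\ref{sec:prel} fixes notation and lists the results we use.
Section~\ref{sec:def} gives the definition and the theorems.
Section~\ref{sec:prop} establishes the properties of the definition and treats
isometries. Section~\ref{sec:fun} treats functions, and we end with open
questions.

\section{Preliminaries}\label{sec:prel}

\subsection{Quantum Information Theory}

Registers are finite dimensional and $\log$ has base $2$. We write $H$ for von
Neumann entropy, $I$ for mutual information, $D$ for relative entropy and $h$ for
binary entropy. For a real number or Hermitian operator $x$, its positive part is
$x_+$. Distances between states are in trace norm. A purification of $\rho$ is
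written $\ket\rho$, with reference register $R$. Standard entropy inequalities can
be found in \cite{Wil13}.

\begin{fact}[State redistribution \cite{DY08,YD09}]\label{f:dy}
Consider a pure state on $FCGR$, where a sender holds $FC$ and a receiver holds
$G$. Put
\begin{equation}\label{eq:qe}
 q=\tfrac12 I(C;R|G)=\tfrac12\big(H(C|G)+H(C|F)\big),\qquad
 e=\tfrac12\big(H(C|G)-H(C|F)\big).
\end{equation}
For all $\delta,\eta>0$ and all large $m$, the registers $C$ of $m$ copies can be
transferred by one message of at most $m(q+\delta)$ qubits, consuming at most
$m(e_++\delta)$ EPR pairs and producing at least $m((-e)_+-\delta)$. The final
state, including the references and the new pairs, is within $\eta$ of the ideal
one.
\end{fact}

Note that $q$ is symmetric in $F$ and $G$, so we may condition on either player
when we evaluate it.

\begin{fact}[\cite{Fre23}, in the form given in \cite{HT24}]\label{f:int}
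If the support of the state $\tau$ lies in that of the state $\sigma$, then
\[
 D(\tau\|\sigma)=\frac1{\ln2}\int_1^\infty
 \Big(\frac{\Tr(\tau-\gamma\sigma)_+}{\gamma}
     +\frac{\Tr(\sigma-\gamma\tau)_+}{\gamma^2}\Big)\,d\gamma .
\]
\end{fact}

\subsection{Quantum Communication Model}

We use the model of \cite{Tou14}. A protocol $\Pi$ starts from an input $\rho$ on
$A_{in}B_{in}$ and a pure state $\psi$ on $T_AT_B$. The players apply local
unitaries and exchange registers $C_1,\dots,C_M$, whose sizes and directions are
fixed in advance. They end with registers $A_{fin}=A_{out}A'$ and
$B_{fin}=B_{out}B'$, and discard $A'B'$. We call $\Pi$ \emph{unassisted} if $\psi$
is a product state.

Run $\Pi$ on $\ket\rho$, and let $q_i,e_i$ be the quantities \eqref{eq:qe} for
message $C_i$. The communication cost and the information cost are
\[
 QCC(\Pi)=\sum_i\log\dim C_i,\qquad QIC(\Pi,\rho)=\sum_i q_i .
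\]
We write $QIC_A$ and $QIC_B$ for the parts of the second sum that come from
Alice's and from Bob's messages. The \emph{cost} of part of a protocol always
means the sum of its $q_i$.

A protocol implements a channel $\N$ on $\rho$ with error $\epsilon$ if its
output, jointly with $R$, is within $\epsilon$ of that of $\N$. It is \emph{exact}
if $\epsilon=0$. The infimum of $QIC(\Pi,\rho)$ over protocols with error
$\epsilon$ is $QIC(\N,\rho,\epsilon)$, and we put $QIC(\N,\rho)=QIC(\N,\rho,0)$.

\begin{definition}
Let $Q_n$ be the least communication cost of a protocol that, on
$\rho^{\otimes n}$, implements each of $n$ copies of $\N$ with error $\epsilon$.
Put $AQCC(\N,\rho,\epsilon)=\limsup_n Q_n/n$ and
$AQCC(\N,\rho)=\lim_{\epsilon\downarrow0}AQCC(\N,\rho,\epsilon)$.

For a function $f$ with finite domain $\mathcal D\subseteq\mathcal X\times
\mathcal Y$, define $AQCC(f,\epsilon)$ in the same way, now requiring that on every
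input in $\mathcal D^n$ each of Bob's $n$ answers be wrong with probability at most
$\epsilon$.

A superscript $Y$ restricts these definitions to unassisted protocols.
\end{definition}

\begin{fact}[\cite{Tou14}]\label{f:tou}\mbox{}
\begin{enumerate}
\item[(a)] $0\le QIC(\Pi,\rho)\le QCC(\Pi)$, and $QIC(\Pi,\rho)$ is concave in
$\rho$.
\item[(b)] For a protocol $\Pi_n$ on $n$ instances and a state $\rho$, there are
protocols $\Pi^1,\dots,\Pi^n$ with
$\sum_iQIC(\Pi^i,\rho)=QIC(\Pi_n,\rho^{\otimes n})$. Here $\Pi^i$ produces the
$i$-th output of $\Pi_n$, run with the given input in position $i$ and with $\rho$
in all other positions.
\item[(c)] $AQCC(\N,\rho,\epsilon)=QIC(\N,\rho,\epsilon)$ for every $\epsilon>0$.
\end{enumerate}
\end{fact}

We will run subroutines under quantum control. A message can be sent by swapping
it into a blank carrier that the receiver empties again. In a branch where the
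subroutine is switched off, the players do nothing and exchange blank carriers, at
zero cost. The following lemma collects standard accounting rules; see also
\cite{Tou14,BGKMT15,LT17}.

\begin{lemma}\label{l:sub}\mbox{}
\begin{enumerate}
\item[(a)] If both players hold a copy of a control register $S$, the cost of a
subroutine controlled by $S$ is the average of its costs in the branches $S=s$.
\item[(b)] If Bob holds a flag qubit that equals $1$ with probability $t$, a
subroutine can be run under its control at cost at most $h(t)$ plus $t$ times its
cost in the branch where the flag is $1$.
\item[(c)] Running $\Pi$ on registers with marginal $\rho'$, while the players hold
other registers idle, costs at most $QIC(\Pi,\rho')$. If $t\rho'\le p\rho$, then
$t\,QIC(\Pi,\rho')\le p\,QIC(\Pi,\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the receiver's copy of $S$ is classical once the sender's registers are
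traced out, so conditioning on it takes an average.

For (b), Bob sends Alice a copy $C$ of the flag. They run the subroutine as in (a),
and she returns the copy, which he erases. Conditioning on Alice's registers $A$,
each of these two messages costs $\frac12I(C;R|A)\le\frac12h(t)$, because $C$ is
classical when Bob's registers are traced out.

For (c), let $\tilde A,\tilde B$ be the idle registers. Then
$I(C;R|B\tilde B)\le I(C;R\tilde A\tilde B|B)$, and $R\tilde A\tilde B$ purifies
$\rho'$. For the last claim, $\rho$ is a mixture in which $\rho'$ has weight $t/p$,
and Fact~\ref{f:tou}(a) applies.
\end{proof}

\section{Information Cost Without Entanglement}\label{sec:def}

A message $C$ raises the receiver's entropy by $H(C|G)$ and lowers the sender's by
$H(C|F)$. Hence $2e_i$ is the change in the sum of the two players' entropies, and
the entanglement rates $e_i$ of successive messages telescope. This suggests the
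following definition.

\begin{definition}
The \emph{entanglement balance} and the \emph{unassisted information cost} of a
protocol $\Pi$ on input $\rho$ are
\begin{align*}
 E(\Pi,\rho)&=\tfrac12\big(H(A_{fin})+H(B_{fin})-H(A_{in})-H(B_{in})\big),\\
 QIC^Y(\Pi,\rho)&=QIC(\Pi,\rho)+E(\Pi,\rho)_+ .
\end{align*}
\end{definition}

The definition applies to assisted protocols too. The registers $T_AT_B$ are not
subtracted, so entanglement that is left over at the end is paid for. Entanglement
that is restored, and then handed to one player, is free.

\begin{theorem}\label{th:iso}
For every isometry $V$ from $A_{in}B_{in}$ to $A_{out}B_{out}$ and every input
state $\rho$,
\[
 AQCC^Y(V,\rho)=QIC(V,\rho)
 +\tfrac12\big(H(A_{out})+H(B_{out})-H(A_{in})-H(B_{in})\big)_+ ,
\]
where the output entropies are those of $V\rho V^\dagger$.
\end{theorem}

Our upper bound for functions also covers quantum inputs. A \emph{$k$-valued
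deterministic task} consists of a state $\rho$ and a projective measurement
$\{P_z\}_{z\in\mathbb Z_k}$ on $A_{in}B_{in}$ that commutes with $\rho$. Its channel
is $\M(\sigma)=\sum_z\Tr(P_z\sigma)\kb z^{B_{out}}$. We evaluate $H(Z|B_{in})$ on
$\sum_z\kb z^Z\otimes P_z\rho P_z$; it is at most $\log k$.

A function $f$ with a distribution $\mu$ is the case
$\rho=\sum_{x,y}\mu(x,y)\kb{xy}$ and $P_z=\sum_{f(x,y)=z}\kb{xy}$, with partial
functions extended arbitrarily. We then write $(f,\mu)$ for $(\M,\rho)$.

\begin{theorem}\label{th:upper}
For every $k$-valued deterministic task, with $J=QIC(\M,\rho)$,
\[
 J=AQCC(\M,\rho)\le AQCC^Y(\M,\rho)\le
 \min\Big\{\Big(2-\frac2k\Big)J+H(Z|B_{in}),\ 2J\Big\}.
\]
In particular, $AQCC^Y(f,\mu)\le AQCC(f,\mu)+1$ for Boolean $f$.
\end{theorem}

In the index function $IND_{N,k}$, Alice has $x\in[N]$, Bob has a table
$T:[N]\to\mathbb Z_k$, and Bob must output $T(x)$.

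\begin{theorem}\label{th:lower}
For $N,k\ge2$ and uniform $\mu$, we have $AQCC(IND_{N,k},\mu)\le\frac12\log N$ and
\[
 AQCC^Y(IND_{N,k},\mu)\ge\Big(1-\frac1k\Big)\log N-6\log\log(kN)-6 .
\]
Hence the coefficient $2-2/k$ cannot be lowered for any $k$, even at the price of
an arbitrary additive term depending on $k$.
\end{theorem}

For bounded error, put
\[
 \kappa(\epsilon)=1-2\sqrt{\epsilon(1-\epsilon)},\qquad
 c(\epsilon)=\sqrt{\epsilon(1-\epsilon)}\,\big(2+\log(\mathrm e/\epsilon)\big).
\]
On $(0,1/2)$ we have
$c(\epsilon)\le\frac12(2+\log\mathrm e)+\sqrt\epsilon\log(1/\epsilon)<3$, and
$c(\epsilon)\to0$ as $\epsilon\to0$.

\begin{theorem}\label{th:bool}
Let $f$ be a total or partial Boolean function, and let $J=\sup_\mu QIC(f,\mu)$ over
distributions on its domain. For every $\epsilon\in(0,1/2)$,
\[
 \kappa(\epsilon)J-c(\epsilon)\le AQCC(f,\epsilon)\le AQCC^Y(f,\epsilon)
 \le\kappa(\epsilon)J+1 .
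\]
In particular, $AQCC^Y(f,\epsilon)-AQCC(f,\epsilon)\le1+c(\epsilon)<4$.
\end{theorem}

\section{Properties of the Definition}\label{sec:prop}

\subsection{Unassisted information lower bounds communication}

\begin{lemma}\label{l:conv}
If $\Pi$ is unassisted, then $QIC^Y(\Pi,\rho)\le QCC(\Pi)$ for every $\rho$.
\end{lemma}

\begin{proof}
The players' initial entropies are $H(A_{in})$ and $H(B_{in})$, so
$\sum_ie_i=E(\Pi,\rho)$. By \eqref{eq:qe}, $q_i+e_i$ is a conditional entropy of
$C_i$. Both $q_i$ and $q_i+e_i$ are therefore at most $\log\dim C_i$. Summing shows
that both $QIC$ and $QIC+E$ are at most $QCC$.
\end{proof}

\subsection{Unassisted information upper bounds amortized communication}

\begin{lemma}\label{l:code}
Fix any protocol $\Pi$, a state $\rho$, and $\delta,\epsilon>0$. For all large $n$,
there is an unassisted protocol that implements $\Pi^{\otimes n}$ on
$\rho^{\otimes n}$ with total error at most $\epsilon$. In it, Alice sends at most
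$n(QIC_A(\Pi,\rho)+\delta)$ qubits and Bob sends at most
$n(QIC_B(\Pi,\rho)+E(\Pi,\rho)_++\delta)$.
\end{lemma}

\begin{proof}
Make $\Pi$ unassisted by adding a message $C_0=T_A$: Bob prepares $\psi$ and sends
Alice her half. Then $q_0=0$ and $\sum_{i=0}^Me_i=E$, where $E=E(\Pi,\rho)$.

Fix $\delta',\eta>0$ and an integer $L$. Put $m=\lfloor n/L\rfloor$ and
$K=\sum_{i=0}^M((e_i)_++\delta')$.

\begin{protocol}
Protocol on $n$ instances:\\
-- Bob distributes a stock of $\lceil Km\rceil$ EPR pairs.\\
-- For each of $L$ blocks of $m$ instances in turn, the players run
$\Pi^{\otimes m}$, sending every message by Fact~\ref{f:dy} with parameters
$\delta',\eta$. They take pairs from the stock and add the new pairs to it.\\
-- After each block they restore the stock to its original size. Surplus pairs are
discarded, and Bob distributes any missing ones.\\
-- The fewer than $L$ remaining instances are handled by $\Pi$ itself.
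\end{protocol}

The stock suffices for one block, and its net loss in a block is at most
$m(E+2(M+1)\delta')$. Up to $o(1)$, the numbers of qubits sent per instance by Alice
and by Bob are thus at most
\[
 QIC_A+(M+1)\delta'\qquad\text{and}\qquad QIC_B+E_++3(M+1)\delta'+K/L .
\]
Each redistribution, when applied to the ideal state with an ideal stock, produces
the next ideal state with an ideal stock up to error $\eta$. By monotonicity of the
trace norm and the triangle inequality, the total error is at most $L(M+1)\eta$.
Choose $\delta'$, then $L$, then $\eta$, and finally take $n$ large.
\end{proof}

\subsection{Continuity at zero error}

We can only afford to run a protocol backward if it is exact, so we need to know
that exactness is free in the limit. The classical analogue for functions is due to
Braverman \cite{Bra12}. Our argument adapts the fractional-query gadget of Cleve,
Gottesman, Mosca, Somma and Yonge-Mallo \cite{CGMSY09}.

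\begin{lemma}\label{l:cont}
For every channel $\N$ and state $\rho$,
$\lim_{\epsilon\downarrow0}QIC(\N,\rho,\epsilon)=QIC(\N,\rho)$. Consequently
$AQCC(\N,\rho)=QIC(\N,\rho)$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the least nonzero eigenvalue of $\rho$. Take $\epsilon$ so small
that $p=\sqrt{\epsilon/\lambda}\le1/4$, and let $\Pi$ have error $\epsilon$. Its final
state is $V\ket\rho$ for an isometry $V$ defined on the support of $\rho$.

After enlarging $B'$ if necessary, Uhlmann's theorem gives a purification of the
ideal output within Euclidean distance $\sqrt\epsilon$ of $V\ket\rho$. It has the same
marginal on $R$, so it equals $V'\ket\rho$ for an isometry $V'$, and $\|V-V'\|\le p$.
Thus $W=\frac{1-p}{p}(V'-V)$ is a contraction.

Any joint unitary can be applied at cost at most $2\log\dim R$: Alice sends all her
registers to Bob, who applies it and returns them. By Lemma~\ref{l:sub}(b), doing so
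under a flag of probability $t$ costs at most $2t\log\dim R+h(t)$. We use this twice
after $\Pi$ ends.

First, Bob prepares a flag $\sqrt{1-p}\ket0+\sqrt p\ket1$ and an extra qubit $\ket0$.
Under the flag, the players apply a unitary that turns the isometry $V\otimes\ket0$
into the isometry
\[
 W\otimes\ket0+V\sqrt{1-W^\dagger W}\otimes\ket1 .
\]
Bob then inverts the preparation of the flag. The component in which both of his
qubits are $0$ is $(1-p)V+pW=(1-p)V'$. The whole map is therefore
$(1-p)V'\otimes\ket{00}+\sqrt t\,V''$, where $t=1-(1-p)^2\le2p$ and $V''$ is an
isometry with no $\ket{00}$ component.

Second, Bob sets a new flag if his two qubits are not $00$. Under this flag, the
players turn $V''$ into $V'\otimes\ket{00}$. The result is $V'\ket\rho$ in tensor
product with a fixed state, so the new protocol is exact.

The added cost is at most $6p\log\dim R+h(p)+h(2p)$. This does not depend on $\Pi$ and
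tends to $0$ with $\epsilon$. The last claim follows from Fact~\ref{f:tou}(c).
\end{proof}

\subsection{Proof of Theorem~\ref{th:iso}}

Write $E_V=\frac12(H(A_{out})+H(B_{out})-H(A_{in})-H(B_{in}))$.

For the upper bound, take an exact protocol. Since $V\ket\rho$ is pure, the registers
$A'B'$ end in a pure state of their own. Alice sends $A'$ to Bob at zero cost, after
which the entanglement balance is $E_V$. Apply Lemma~\ref{l:code} and take the infimum
over exact protocols.

For the lower bound, let $\Pi_n$ be unassisted with error $\epsilon$ on each copy. By
Fact~\ref{f:tou}(b), $QIC(\Pi_n,\rho^{\otimes n})\ge n\,QIC(V,\rho,\epsilon)$. The chain
rule and weak monotonicity give
\[
 H(A_{fin})\ge\sum_iH(A_{out}^i\mid A_{out}^{<i}A')
 \ge-\sum_iH(A_{out}^i\mid B_{out}^iR^i).
\]
In the pure state $V\ket\rho$ we have $-H(A_{out}|B_{out}R)=H(A_{out})$. By continuity in
these fixed dimensions, $H(A_{fin})\ge n(H(A_{out})-g(\epsilon))$, where
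$g(\epsilon)\to0$ and $g$ does not depend on $n$. The same holds for Bob, so
$E(\Pi_n,\rho^{\otimes n})\ge n(E_V-g(\epsilon))$. Lemma~\ref{l:conv} now yields
\[
 QCC(\Pi_n)/n\ge QIC(V,\rho,\epsilon)+(E_V-g(\epsilon))_+ .
\]
Let $\epsilon\to0$ and use Lemma~\ref{l:cont}. \qed

\section{Amortized Complexity of Functions}\label{sec:fun}

\subsection{Returning the entanglement: proof of Theorem~\ref{th:upper}}

Fix a deterministic task and an exact protocol $\Pi$ for it. Put
$I_0=QIC(\Pi,\rho)$ and $\omega=e^{2\pi i/k}$.

Purify $\rho$ in a common eigenbasis of $\rho$ and the $P_z$. There is then a projective
measurement $\{\bar P_z\}$ on $R$ with $P_z\ket\rho=\bar P_z\ket\rho$. By exactness, Bob's
output agrees with this measurement with certainty. The final state $\ket\phi$ of $\Pi$
therefore satisfies
\begin{equation}\label{eq:mirror}
 \kb z^{B_{out}}\ket\phi=\bar P_z\ket\phi\qquad\text{for all }z.
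\end{equation}

Define the \emph{phase protocol} $\Theta_s$ as follows. The players run $\Pi$, Bob
multiplies by $\omega^{sz}$ when his output is $z$, and they run $\Pi$ backward.

\begin{lemma}\label{l:phase}
On the support of $\rho$, the protocol $\Theta_s$ applies $\sum_z\omega^{sz}P_z$ and
restores $\psi$. Moreover $QIC_A(\Theta_s,\rho)=QIC_B(\Theta_s,\rho)=I_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:mirror}, Bob's phase acts on $\ket\phi$ as the unitary
$\sum_z\omega^{sz}\bar P_z$ on $R$. Every state of the backward run is thus the
corresponding forward state with this unitary applied. The last one is
$\sum_z\omega^{sz}P_z\ket\rho\ket\psi$, which proves the first claim. A unitary on $R$
does not change $q_i$, and $q_i$ is symmetric in sender and receiver. Each message of
$\Pi$ is therefore sent once in each direction, at cost $q_i$ both times.
\end{proof}

We read the phase by interference, as in Deutsch's algorithm and phase estimation.

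\begin{lemma}\label{l:int}
Let $(w_s)$ be a distribution on $\mathbb Z_k$, and put
$\ket{\theta_z}=\sum_s\sqrt{w_s}\,\omega^{sz}\ket s$. There is a protocol $\Lambda$ that
ends in the state $\sum_zP_z\ket\rho\otimes\ket{\theta_z}^S$, with $S$ held by Bob, up to
local pure ancillas. With $\chi=H(S|B_{in})$ evaluated on this state,
$0\le\chi\le\log k$ and
\[
 QIC_A(\Lambda,\rho)=(1-w_0)I_0+\frac\chi2,\quad
 QIC_B(\Lambda,\rho)=(1-w_0)I_0,\quad E(\Lambda,\rho)=\frac\chi2 .
\]
\end{lemma}

\begin{proof}
The protocol is the following.

\begin{protocol}
Protocol $\Lambda$:\\
-- The shared state is $\ket\psi\otimes\sum_s\sqrt{w_s}\ket s^{S_A}\ket s^S$.\\
-- In each branch $s\ne0$ the players run $\Theta_s$. In the branch $s=0$ they do
nothing.\\
-- Alice sends $T_A$ and then $S_A$ to Bob, who erases $S_A$ using $S$.
\end{protocol}

The final state is as claimed by Lemma~\ref{l:phase}. By Lemma~\ref{l:sub}(a), the second
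step costs $(1-w_0)I_0$ in each direction. Sending $T_A$ is free, since $\psi$ is restored
in every branch.

Just before $S_A$ is sent, the branches differ only by unitaries on $R$. The players'
entropies are then $H(w)+H(A_{in})$ and $H(w)+H(B_{in})$. Afterwards they are $H(A_{in})$
and $\chi+H(B_{in})$. By \eqref{eq:qe}, this message costs
$\frac12((\chi-H(w))+H(w))=\chi/2$, which also shows that $\chi\ge0$. The final entropies
give $E=\chi/2$, and $\chi\le\log\dim S=\log k$.
\end{proof}

Take $w$ uniform. The states $\ket{\theta_z}$ then form the Fourier basis, so Bob obtains
$z$ exactly and $\chi=H(Z|B_{in})$. Hence
\[
 QIC^Y(\Lambda,\rho)=(2-2/k)I_0+H(Z|B_{in}).
\]

For the second bound of the theorem, the players run $\Pi$, Bob copies his output into a
register $Z$, they run $\Pi$ backward, and Alice sends $T_A$. The final state is
$\sum_zP_z\ket\rho\ket z^Z$, so the balance is $\frac12H(Z|B_{in})\ge0$.

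By \eqref{eq:mirror}, each backward state is the forward state with the isometry
$\sum_z\bar P_z\otimes\ket z^Z$ applied to $R$. Let $B_i$ denote Bob's registers other than
$Z$ and $C_i$ while $C_i$ is in transit. In the backward state,
\[
 2q_i=I(C_i;RZ|B_i)=I(C_i;Z|B_i)+I(C_i;R|B_iZ),
\]
and the last term is twice the cost of the backward message.

The mutual information between $Z$ and Bob's other registers goes from $H(Z)$ to
$I(Z;B_{in})$ during the backward run, and message $i$ changes it by $\pm I(C_i;Z|B_i)$.
Hence $\sum_iI(C_i;Z|B_i)\ge H(Z|B_{in})$. The backward run thus costs at most
$I_0-\frac12H(Z|B_{in})$, and the whole protocol has $QIC^Y\le2I_0$.

Apply Lemma~\ref{l:code} to both protocols and let $I_0\to J$. Together with
Lemma~\ref{l:cont}, this proves Theorem~\ref{th:upper}. \qed

\subsection{Optimality: proof of Theorem~\ref{th:lower}}

Sending Bob a copy of $x$ has information cost $\frac12\log N$, which gives the assisted
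bound.

For the unassisted bound we prove a privacy trade-off for the index function. Trade-offs of
this kind, with inputs in superposition, were introduced by Jain, Radhakrishnan and Sen
\cite{JRS02}. Here we need the exact leading constant.

\begin{lemma}\label{l:index}
Let $\ket\Psi$ be a pure state on $\mathsf A\mathsf B$. Let $X\in[N]$ be the outcome of a
projective measurement on $\mathsf A$, and let $(T,Z)$ be the outcome of a projective
measurement on $\mathsf B$. Suppose that $X$ is uniform, that $T:[N]\to\mathbb Z_k$ is
uniform, that $Z\in\mathbb Z_k$, and that $\Pr[Z\ne T(X)]\le\epsilon$. Put
$v=I(T;\mathsf A)+\log k$. For every $\eta\in(0,1)$,
\[
 I(X;\mathsf B)\ge\Big(1-\frac1k-4\sqrt{\eta v}-2\sqrt\epsilon\Big)\log N
 -2\log\frac1\eta-2 .
\]
\end{lemma}

\begin{proof}
Let $\{F_x\}$ be the projectors measuring $X$, and let $\Delta(\cdot)=\sum_xF_x(\cdot)F_x$.
Let $\tau$ be the marginal on $\mathsf A$ and $\sigma=\Delta(\tau)$. Since $\Psi$ is pure,
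\[
 H(X|\mathsf B)=H(\sigma)-H(\tau)=D(\tau\|\sigma).
\]
Let $P$ project onto the positive eigenspace of $\tau-\eta^{-2}\sigma$. The quantity
$\Tr(\tau-\gamma\sigma)_+$ is always at most $1$. It is at most $\Tr P\tau$ for
$\gamma\ge\eta^{-2}$, and it vanishes for $\gamma\ge N$ because $\tau\le N\sigma$.
Fact~\ref{f:int} gives
\begin{equation}\label{eq:hx}
 H(X|\mathsf B)\le2\log\frac1\eta+(\Tr P\tau)\log N+2 .
\end{equation}
We show that $\Tr P\tau$ is not much larger than $1/k$.

We first replace $P$ by an operator whose diagonal blocks are small. We have
$\Tr\,\tau\Delta(P)=\Tr P\sigma\le\eta^2$. Let $Q$ be the spectral projector of $\Delta(P)$
for the interval $[0,\eta]$. It commutes with every $F_x$, and $\Tr\,\tau(1-Q)\le\eta$ by
Markov's inequality. Put $G=QPQ$ and $g=\Tr\,\tau G$. Then $0\le G\le1$ and
$F_xGF_x=F_xQ\Delta(P)QF_x\le\eta$. Also $\sqrt g=\|PQ\Psi\|\ge\|P\Psi\|-\sqrt\eta$, so
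\begin{equation}\label{eq:pg}
 \Tr P\tau\le g+2\sqrt\eta .
\end{equation}
The operators $K_x=GF_xG$ satisfy $\|K_x\|=\|F_xG^2F_x\|\le\eta$ and $\sum_xK_x=G^2\le G$.

Next we show that, once $G$ has been applied, Bob's output is barely better than a random
guess. For each $x$, consider the test on $(T(x),Z,\mathsf A)$ that accepts if $Z=T(x)$ and
the measurement operator $K_x/\eta$ accepts. Let $a_x$ be its acceptance probability. If
$T(x)$ is replaced by an independent uniform value, the acceptance probability becomes
$b_x=\Tr(\tau K_x)/(k\eta)$. Data processing, and the Hellinger lower bound on relative
entropy, give
\[
 \big(\sqrt{a_x}-\sqrt{b_x}\big)^2\le I(T(x);Z\mathsf A).
\]
The entries $T(x)$ are independent, so the right-hand sides sum to at most
$I(T;Z\mathsf A)\le v$.

Let $\Gamma$ be the projector onto the event $Z=T(X)$. Then
$\|\Gamma G\Psi\|^2=\eta\sum_xa_x$, and the triangle inequality in $\ell_2$ gives
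\[
 \|\Gamma G\Psi\|\le\Big(\eta\sum_xb_x\Big)^{1/2}+\sqrt{\eta v}
 \le\sqrt{g/k}+\sqrt{\eta v}.
\]
On the other hand $\|(1-\Gamma)\Psi\|\le\sqrt\epsilon$, so
\[
 g=\langle\Psi|G|\Psi\rangle\le\|\Gamma G\Psi\|+\sqrt\epsilon
 \le\frac g2+\frac1{2k}+\sqrt{\eta v}+\sqrt\epsilon .
\]
With \eqref{eq:pg} and $v\ge1$, this yields
$\Tr P\tau\le\frac1k+4\sqrt{\eta v}+2\sqrt\epsilon$. Substitute into \eqref{eq:hx} and use
$I(X;\mathsf B)=\log N-H(X|\mathsf B)$.
\end{proof}

Now take an unassisted protocol for $n$ instances with communication $nr$ and error
$\epsilon$ per instance. We may assume $r\le\log N$. Give each player the part of the
reference that purifies that player's own inputs. The initial state is then a pure product
state, so the final state on $\mathsf A\mathsf B$ has Schmidt rank at most $2^{nr}$.

Let $X_i$ and $T_i$ be obtained by measuring the references. By independence and Holevo's
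bound,
\[
 \sum_iI(X_i;\mathsf B)\le H(\mathsf B)\le nr,\qquad
 \sum_iI(T_i;\mathsf A)\le H(\mathsf A)\le nr .
\]
Each answer is wrong with probability at most $\epsilon$. Apply Lemma~\ref{l:index} to each
instance, with $\eta=\ell^{-3}$ for $\ell=\log(kN)$. The average of the corresponding values
$v$ is at most $\ell$. By concavity of the square root,
\[
 r\ge\Big(1-\frac1k-\frac4\ell-2\sqrt\epsilon\Big)\log N-6\log\ell-2 .
\]
Since $\log N\le\ell$, letting $\epsilon\to0$ proves Theorem~\ref{th:lower}. \qed

\medskip
The same use of Holevo's bound, with Fano's inequality, shows that $f(x,y)=x$ on a uniform
$x\in\mathbb Z_k$ has $AQCC^Y=\log k$, while $AQCC=\frac12\log k$. So the bound $2J$ in
Theorem~\ref{th:upper} is attained, and the additive constant $1$ for Boolean functions
cannot be lowered below $1/2$.

\subsection{Bounded error: proof of Theorem~\ref{th:bool}}

We never run an erring protocol backward. Instead we compare it with the best exact protocol,
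by using the latter sparingly to detect its mistakes. The test below is a relative of the
Elitzur--Vaidman test \cite{KWHZK95}. Charging each query by its squared amplitude follows the
Las Vegas query complexity of Belovs and Yolcu \cite{BY23}.

\begin{lemma}\label{l:fix}
Let $f$ be Boolean and $\epsilon\in(0,1/2)$. Suppose that $\Pi$ errs with probability at most
$\epsilon$ on every input in the support of $\mu$. Then
\[
 \kappa(\epsilon)\,QIC(f,\mu)\le QIC(\Pi,\mu)+c(\epsilon).
\]
\end{lemma}

\begin{proof}
Take an exact protocol of cost $I_0$ on $\mu$, and let $\Theta$ be its phase protocol for
$s=1$. By Lemma~\ref{l:phase}, $\Theta$ multiplies by $(-1)^{f(x,y)}$ and costs $2I_0$. We
build another exact protocol from $\Pi$ and $\Theta$.

The players copy their inputs and run $\Pi$. This costs at most $QIC(\Pi,\mu)$ by
Lemma~\ref{l:sub}(c). The state is now the sum of a \emph{good} component, in which Bob's
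output $z$ equals $f(x,y)$, and a \emph{bad} one. Running $\Theta$ on the copies, while Bob
multiplies by $(-1)^z$, flips the sign of the bad component only. Call this a \emph{query}.

Bob keeps an ancilla. It is in a known unit vector $\ket g$ on the good component and $\ket b$
on the bad one, with real overlap $\gamma=\langle g|b\rangle$. Initially $\gamma=1$. A
\emph{step} with parameters $u,v\in[0,1]$ applies an isometry of the form
\[
 \ket g\mapsto\ket{g'}\ket0+u\ket\ast\ket1,\qquad
 \ket b\mapsto\ket{b'}\ket0+v\ket\ast\ket1,
\]
for a fixed unit vector $\ket\ast$, and then makes a query with the last qubit as flag. Such
an isometry exists if $(\gamma-uv)^2\le(1-u^2)(1-v^2)$, that is, if
\begin{equation}\label{eq:feas}
 u^2+v^2-2\gamma uv\le1-\gamma^2 .
\end{equation}
The flag becomes part of the ancilla, and the new overlap is $\gamma-2uv$.

Put $a=\sqrt{\epsilon/(1-\epsilon)}<1$ and $d_j=(1+a)^{-j}$, and fix a large integer $L$.

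\begin{protocol}
Correction protocol:\\
-- Make a step with $u=v=\sqrt{d_L/2}$. The overlap becomes $1-d_L$.\\
-- For $j=L,\dots,1$, make a step with $v=\sqrt{d_j/2}$ and $u=av$. The overlap goes from
$1-d_j$ to $1-(1+a)d_j=1-d_{j-1}$.\\
-- The overlap is now $0$. Bob distinguishes the two ancilla states and flips $z$ in the bad
case.
\end{protocol}

Condition \eqref{eq:feas} holds with equality in the first step. In the later steps it holds
because $\gamma\ge0$ and $u^2+v^2\le d_j\le1-(1-d_j)^2$. The protocol always outputs $f(x,y)$,
and the retained copies of the inputs dephase $R$, so it is exact.

In step $j$, on every input, the flag is $1$ with probability at most
\[
 (1-\epsilon)u^2+\epsilon v^2=\epsilon d_j=:p_j\le\tfrac12 .
\]
The input copies have a diagonal marginal, since $R$ also records the inputs. Their
subnormalized marginal in the flagged branch is therefore at most $p_j$ times the input state.
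By Lemma~\ref{l:sub}(b) and (c), the step costs at most $2I_0p_j+h(p_j)$. Likewise the first
step costs at most $I_0d_L+h(d_L/2)$, which tends to $0$ as $L\to\infty$.

Put $\beta=\epsilon/a=\sqrt{\epsilon(1-\epsilon)}$. Then $\sum_{j\ge1}p_j=\beta$. Using
$h(p)\le p\log(\mathrm e/p)$ and $\sum_{j\ge1}jd_j=(1+a)/a^2$, we get
\[
 \sum_{j\ge1}h(p_j)\le\beta\Big(\log\frac{\mathrm e}\epsilon
 +\frac{(1+a)\log(1+a)}{a}\Big)\le c(\epsilon),
\]
because $(1+a)\log(1+a)\le2a$ on $[0,1]$ by convexity. Letting $L\to\infty$ gives
\[
 QIC(f,\mu)\le QIC(\Pi,\mu)+2\beta I_0+c(\epsilon).
\]
Finally let $I_0$ tend to $QIC(f,\mu)$, which is finite, and rearrange.
\end{proof}

\paragraph{The lower bound.}
Take a protocol for $n$ instances with worst-case error $\epsilon$ per instance, and any $\mu$
on the domain $\mathcal D$. Each protocol $\Pi^i$ of Fact~\ref{f:tou}(b) errs with probability
at most $\epsilon$ on every input in $\mathcal D$. One of them has information cost at most
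$1/n$ times the total communication. Lemma~\ref{l:fix} gives
$\kappa(\epsilon)QIC(f,\mu)\le AQCC(f,\epsilon)+c(\epsilon)$, and we take the supremum over
$\mu$.

\paragraph{The upper bound on independent inputs.}
Fix $\epsilon'\in(0,\epsilon)$ and use Lemma~\ref{l:int} with $k=2$ and
$w_1=\kappa(\epsilon')/2$. Bob measures $\sqrt{w_0}\ket0+(-1)^{f(x,y)}\sqrt{w_1}\ket1$ in the
Hadamard basis. On every input in the support, he errs with probability
$\frac12-\sqrt{w_0w_1}=\epsilon'$.

Fix $\delta>0$. By Lemma~\ref{l:code}, for every $\mu$, many copies of this protocol can be
simulated without entanglement and with arbitrarily small total error. In the simulation,
\emph{each} player sends at most
\[
 b=\tfrac12\big(\kappa(\epsilon')J+1\big)+\delta
\]
qubits per instance.

\paragraph{The upper bound on worst-case inputs.}
We estimate the empirical distribution of the inputs and shuffle them. Related reductions from
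worst-case to independent inputs appear in \cite{BGKMT15,DDPT26}. We use public coins at first.

Put $\xi=(\epsilon-\epsilon')/5$ and $\alpha=\delta/(2+2\delta|\mathcal D|)$. Let $\mathcal K$ be
the compact set of distributions on $\mathcal D$ whose probabilities are all at least $\alpha$.
For each $\mu\in\mathcal K$, fix a simulation $\Lambda_\mu$ as above, on $m_\mu$ instances and with
total error at most $\xi\alpha$.

If the input in one position is fixed arbitrarily and the others are drawn from $\mu$, then
$\Lambda_\mu$ errs in that position with probability at most $\epsilon'+\xi$. By continuity, the
bound $\epsilon'+2\xi$ holds when the others are drawn from any distribution in some open
neighborhood $O_\mu$ of $\mu$. Fix finitely many $\mu$ whose neighborhoods cover $\mathcal K$.

\begin{protocol}
Protocol on $n$ arbitrary inputs:\\
-- Append $\lceil\delta n\rceil$ dummy copies of each element of $\mathcal D$, for a total of $n'$
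inputs. For large $n$, their empirical distribution $\nu$ lies in $\mathcal K$.\\
-- Exchange the inputs at a constant number of random positions. Use them to choose $\mu$ from the
finite list so that $\nu\in O_\mu$ with probability at least $1-\xi$.\\
-- Permute the inputs at random, cut them into blocks of length $m_\mu$, and run $\Lambda_\mu$ on
each block. Alice sends her $O(1)$ leftover inputs directly.
\end{protocol}

The second step is possible because the cover has a positive Lebesgue number. For any fixed
instance, the other inputs in its block are within total variation distance $O(1/n)$ of independent
samples from $\nu$. Its error is thus at most $\epsilon'+4\xi$ for large $n$.

The model requires a schedule of messages that does not depend on the choice of $\mu$. This is where
we use that both directions obey the same bound $b$. Let every $\Lambda_\mu$ in the list consist of
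at most $r$ exchanges, each a message from Alice followed by one from Bob. Divide the blocks evenly
into $L$ groups, and let group $g$ perform its $j$-th exchange at time $g+j-1$.

At any time, at most one group is at its $j$-th exchange for each $j$. Each combined message
therefore has at most
\[
 \Big\lceil\frac{n'}{m_\mu L}\Big\rceil m_\mu b\le\frac{n'b}{L}+O(1)
\]
qubits, and we pad it to this length. The total communication is at most $2n'b(1+r/L)+O(1)$.

It remains to remove the public coins, by Newman's argument \cite{New91}. There are
$n|\mathcal D|^n$ pairs of an input tuple and a position. By Hoeffding's inequality and a union
bound, some list of $O(n)$ coin values has average error at most $\epsilon'+5\xi=\epsilon$ on every
pair. Alice picks an entry of the list and sends its index, using $O(\log n)$ qubits.

Letting $n\to\infty$ and then $L\to\infty$ gives $AQCC^Y(f,\epsilon)\le2b(1+\delta|\mathcal D|)$. Let
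$\delta\to0$ and $\epsilon'\to\epsilon$ to finish the proof of Theorem~\ref{th:bool}. \qed

\section{Conclusion}

Quantum information complexity was defined for players with unlimited entanglement. For Boolean
functions it also determines, up to a few qubits, the amortized two-way cost for players who have
none, both with vanishing error and with bounded worst-case error. With vanishing error, the largest
asymptotic advantage of entanglement for $k$-valued functions is exactly $2-2/k$, and for isometries
the advantage is an explicit entropy difference.

Several questions remain. We have not treated a fixed positive error that is measured only on average
over $\mu$, since Lemma~\ref{l:fix} needs a bound on every input. For Boolean functions with vanishing
error, the best additive constant lies between $1/2$ and $1$, and we do not know its value. We also do
not know whether the infimum of $QIC^Y$ is additive for functions, which would give an exact
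single-letter formula for them. Finally, the number of instances that our protocols need depends on the
entanglement and the number of rounds of a nearly optimal assisted protocol, and we give no bound on it.

\end{document}
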